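# MARS-M Pays for Its Rank: A Tight $\sqrt n\,T^{-1/3}$ Rate under Regular Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** MARS-M applies Muon's orthogonalization to a variance-reduced momentum. On $m\times n$ matrices with $m\ge n$, its known guarantees worsen with $n$, although the same Frobenius-norm assumptions give STORM a dimension-free rate. We show that this loss belongs to the algorithm. We study the two-gradient version with exact polar factors, no clipping and no weight decay. Take any constant correction scale $\gamma\in[0,1]$ and any deterministic schedule in which the step size and $1-\beta_t$ each vary by at most a factor of two on some quarter of the run. For all large $T$, there is a problem with $L$-smooth sample losses, variance at most $\sigma^2$ and initial gap at most $\Delta$ on which the average gradient norm is $\Omega(\sqrt n\,(L\Delta\sigma/T)^{1/3})$, even in the operator norm. When $\sigma^2\le L\Delta$, every fixed $\gamma\in(0,1]$ attains this rate in the nuclear norm, with a constant depending only on $\gamma$. The main hard instance is a Brownian ratchet, which turns zero-mean estimation error into steady ascent.

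## 1 Introduction

Muon [2] and its Moonlight variant [3] update a weight matrix along the polar factor of its momentum. All nonzero singular directions then move at the same speed, however small their gradients are.

Variance reduction improves the momentum itself. STORM [4] corrects it with the difference of two gradients computed on one sample, and MARS [5] multiplies this correction by a scale $\gamma$. Liu, Yuan and Gu [1] combined the two ideas in MARS-M. For fixed problem constants, they bound the average Frobenius norm of the gradient by $O(n\,T^{-1/3}\log T)$, using scales $\gamma_t$ defined through population quantities. With $\gamma=1$, tuning reduces the factor $n$ to $\sqrt n$ [6]. STORM has no such factor. This leaves a question:

> *Can a better analysis, schedule or correction scale remove the dependence of MARS-M on $n$?*

We prove that it cannot, for constant scales and regular schedules. These include constant, polynomial and cosine schedules. Our results concern exact polar updates without clipping or weight decay, and hold for large $T$.

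- We prove a lower bound of order $\sqrt n\,(L\Delta\sigma/T)^{1/3}$ in the operator norm, with a universal constant, for every $\gamma\in[0,1]$. It holds under the assumptions of [1], including smoothness of every sample loss.
- For the step sizes and momenta of [1] and any fixed $\gamma\in(0,1]$, we show that the linear factor $n$ is attained.
- We give a matching upper bound in the nuclear norm for every fixed $\gamma\in(0,1]$ when $\sigma^2\le L\Delta$. In this setting, orthogonalizing the momentum instead of normalizing it multiplies the worst-case number of samples for Frobenius-norm stationarity by $\Theta(n^{3/2})$.

**Notation.** We write $\|\cdot\|_{\rm op}\le\|\cdot\|_F\le\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. If $M=U\Sigma V^\top$ is a compact SVD, then $\operatorname{polar}(M)=UV^\top$, and $\operatorname{polar}(0)=0$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

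## 2 Related Work

**Upper bounds with variance reduction.** Jiang et al. [7] obtain the rate $O(\sqrt d\,T^{-1/3})$ for sign updates in dimension $d$. Chayti and Jaggi [6] treat general linear minimization oracles, including the polar factor, and also analyze a scaled correction. The case $\gamma=1$ of our upper bound is therefore known. Our main contribution is the lower bound.

**Lower bounds.** Arjevani et al. [8] show that all algorithms need $\Omega(\epsilon^{-3})$ queries in high dimension under mean-squared smoothness. No bound for all algorithms can contain a factor $n$ in the Frobenius norm, since STORM avoids it. Hübler et al. [9] and Zhang and Lin [10] obtain such a factor for nuclear-norm stationarity, without smoothness of the samples. The closest result is that of Tao et al. [11]. They prove a tight $T^{-1/4}$ bound for Muon with constant parameters, under operator-norm smoothness and in the nuclear norm. We know of no earlier rank-dependent lower bound for a variance-reduced Muon method.

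**Borrowed techniques.** We let the hard function depend on the schedule, as Drori and Shamir [12] do for SGD. We embed sign dynamics in diagonal matrices, as in [11]. One case of the proof uses skewed two-point noise, a familiar obstacle for sign methods [13]. Transport of particles by a fluctuating force in an asymmetric periodic potential is known in physics as a rocking ratchet [14, 15]. The upper bound combines the descent argument of [16] with a two-momentum decomposition like that used for Lion [17].

## 3 Preliminaries

We minimize $F(X)=\mathbb E f(X,\xi)$ over $\mathbb R^{m\times n}$, with $m\ge n$, starting from $X_1=0$. Let $\mathcal P$ be the class of problems with $F(X_1)-\inf F\le\Delta$ that satisfy the two assumptions of [1].

**Assumption 3.1 (Bounded variance).** For all $X$, $\mathbb E\nabla f(X,\xi)=\nabla F(X)$ and $\mathbb E\|\nabla f(X,\xi)-\nabla F(X)\|_F^2\le\sigma^2$.

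**Assumption 3.2 (Smooth samples).** For every $\xi$, the map $\nabla f(\cdot,\xi)$ is $L$-Lipschitz in the Frobenius norm.

### 3.1 MARS-M

Fix $\gamma\in[0,1]$ and deterministic sequences $\eta_t>0$ and $\beta_t\in[0,1)$. Put $\alpha_t=1-\beta_t$ and $X_0=X_1$. With independent samples $\xi_t$, MARS-M iterates

$$
\begin{aligned}
M_t&=\beta_tM_{t-1}+\alpha_t\nabla f(X_t,\xi_t)+\gamma\beta_t\big(\nabla f(X_t,\xi_t)-\nabla f(X_{t-1},\xi_t)\big),\\
X_{t+1}&=X_t-\eta_t\operatorname{polar}(M_t).
\end{aligned}\tag{1}
$$

As in the proof in [1], we use the exact polar factor, leave out clipping and weight decay, and absorb the Moonlight scaling into $\eta_t$. We allow either the initialization $M_0=0$ of [1] or the exact warm start $M_0=\nabla F(X_1)$.

Write $G_t=\nabla F(X_t)$ and $Z_t(X)=\nabla f(X,\xi_t)-\nabla F(X)$. Then $V_t=M_t-\gamma G_t$ satisfies

$$
V_t=\beta_tV_{t-1}+\alpha_t(1-\gamma)G_t+\alpha_tZ_t(X_t)+\gamma\beta_t\big(Z_t(X_t)-Z_t(X_{t-1})\big).\tag{2}
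$$

### 3.2 Regular schedules

A schedule is *regular* if there are numbers $\eta,\alpha>0$ and a window $\mathcal I=\{t_0,\dots,t_1\}\subseteq\{1,\dots,T\}$ of at least $T/4$ steps such that

$$\eta\le\eta_t\le2\eta,\qquad \alpha\le\alpha_t\le2\alpha\qquad(t\in\mathcal I).$$

Outside $\mathcal I$ the schedule is arbitrary. It may depend on $T$ and on all the problem constants. We set

$$\theta=\frac\alpha\gamma,\qquad R=\sqrt n\,\Big(\frac{L\Delta\sigma}{T}\Big)^{1/3},$$

with $\theta=\infty$ when $\gamma=0$.

## 4 Main Results

### 4.1 Lower bounds

**Theorem 4.1.** *Let $m\ge n\ge2$, $L,\Delta,\sigma>0$ and $T\ge T_0(n,L,\Delta,\sigma)$. For every $\gamma\in[0,1]$, every regular schedule and either initialization, there is a problem in $\mathcal P$ on which (1) satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|_{\rm op}\ge cR.$$

The proof is in Appendix B. Simple instances rule out all tunings except those with $\eta$ and $\theta$ both of order $T^{-2/3}$. These are the tunings that achieve the rate $T^{-1/3}$, and the next proposition handles them.

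**Proposition 4.2.** *Let $m\ge n\ge2$, $b\ge1$ and $\gamma\in(0,1]$. Consider a regular schedule with $\eta,\theta\in[b^{-1}T^{-2/3},\,bT^{-2/3}]$, where $T\ge T_0(n,L,\Delta,\sigma,b)$. There is a problem in $\mathcal P$, with symmetric noise bounded by $\sigma$, on which with probability at least $1/2$,*

$$\|\nabla F(X_t)\|_{\rm op}\ge c\Big(\sigma\sqrt{n\theta}+\frac{nL\eta}{\sqrt\theta}\Big)\qquad\text{for all }t\in\mathcal I.$$

Appendix A gives the proof. The idea is to let $n-1$ diagonal entries move in a periodic landscape of gentle uphill ramps separated by steep notches. The estimation error acts on each entry as a slowly varying force of size $g\approx\sigma\sqrt{\theta/n}+L\eta/\sqrt\theta$. When the force points uphill, the entry climbs at full speed. When it points downhill, a notch stops the entry. Together these entries raise the objective by about $ng\eta$ per step. The remaining entry can therefore descend a slope of size $cng$ throughout the window without using up the gap $\Delta$.

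**Corollary 4.3.** *Let $m\ge n\ge2$ and fix $\gamma\in(0,1]$. Use the schedule of [1], namely $\eta_t=(s+t)^{-2/3}$ and $\beta_{t+1}=1-2\eta_t$ with $2\le s\le T$. For $T\ge T_0(n,L,\Delta,\sigma,\gamma)$, some problem in $\mathcal P$ has*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|_{\rm op}\ge c\big(\sigma\sqrt{n/\gamma}+nL\sqrt\gamma\big)T^{-1/3}.$$

*Proof.* The schedule is regular on $[T/2,T]$, with $\eta$ and $\alpha$ within universal factors of $T^{-2/3}$. Apply Proposition 4.2. ∎

### 4.2 Convergence analysis

**Theorem 4.4.** *Let $m\ge n\ge1$, $\gamma\in(0,1]$ and $T\ge L\Delta/\sigma^2$. Put $\lambda=(L\Delta/(\sigma^2T))^{1/3}$, and use the constant parameters $\alpha_t=\gamma^{4/3}\lambda^2$ and $\eta_t=\gamma^{1/3}\sigma\lambda^2/(L\sqrt n)$. On every problem in $\mathcal P$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|_*\le\Big(11\gamma^{-4/3}+5\gamma^{-7/3}\frac{\sigma}{\sqrt{L\Delta}}\Big)R.$$

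*The second term is absent for $\gamma=1$ with the warm start.*

The proof is in Appendix C.

Suppose that $\gamma\in(0,1]$ is fixed and $\sigma^2\le L\Delta$. For large $T$, Theorems 4.1 and 4.4 show that the best worst-case rate over regular schedules is $\Theta(R)$ in every Schatten norm. Now flatten $X$ into one column. The polar factor becomes normalization, and Theorem 4.4 with $n=1$ gives the rate $O(R/\sqrt n)$ in the Frobenius norm. So, with the same gradient estimator, orthogonalization costs a factor $\Theta(n^{3/2})$ in samples.

## 5 Conclusion

Under Frobenius-norm assumptions, the rank dependence of MARS-M can be reduced to $\sqrt n$. No constant scale or regular schedule reduces it further. The lower bound concerns the average over iterates, and we have not optimized $c$ or $T_0$. It does not cover time-varying scales such as the population-based $\gamma_t$ of [1], irregular or adaptive schedules, truncated Newton–Schulz iterations, clipping, weight decay, or the one-gradient approximation.

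## A Proof of Proposition 4.2

In Appendices A and B, the symbols $O$, $o$ and $\asymp$ refer to $T\to\infty$ with $n,L,\Delta,\sigma,b$ fixed. They are uniform over $\gamma$ and the schedule, and $T$ is always taken large enough.

Our sample losses depend only on the diagonal of $X$. The momentum is then diagonal, and the polar factor is its entrywise sign. When discussing one diagonal entry, we use $x_t,G_t,M_t,V_t$ for the corresponding scalars. Put

$$y=\sum_{t<t_0}\eta_t,\qquad \varsigma=\frac1{T(1+y)}.$$

We need three lemmas. The first lets us work with an objective that is unbounded below.

**Lemma A.1.** *Let $H$ be $L/4$-smooth, with $H(0)=0$ and $\|\nabla H\|_F^2\le L\Delta/4$. Define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\min\{1,(3/2+u/\Delta)_+\}$. Then $F=\phi\circ H$ is $L/2$-smooth, and $F(0)-\inf F\le\Delta$. Run (1) on $F$ and on $H$ with the same noise fields $Z_t$. If the run on $H$ has $H(X_t)\ge-\Delta/2$ for all $t\le t_1$, then the two runs have the same iterates and gradients through step $t_1$.*

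*Proof.* We have $\inf\phi=-\Delta$, and $\phi'$ is $1/\Delta$-Lipschitz with values in $[0,1]$. So $\nabla F=\phi'(H)\nabla H$ has Lipschitz constant at most $L/4+\sup\|\nabla H\|_F^2/\Delta\le L/2$. The last claim follows by induction, since $\nabla F=\nabla H$ wherever $H\ge-\Delta/2$. ∎

The second lemma describes the entry that carries the large gradient.

**Lemma A.2.** *If an entry receives no noise through step $t$ and $0>G_1\ge\dots\ge G_t$, then it moves right at each of these steps. In particular, let $\epsilon\ge\varsigma$, and let a noise-free entry have the objective $h_0$ given by*

$$h_0(0)=0,\qquad h_0'(x)=-\max\{\varsigma,\ \epsilon-\tfrac L4(y-x)_+\}.$$

*Then $h_0'(x_t)=-\epsilon$ for $t\in\mathcal I$, and for all $t\le t_1$,*

$$h_0(x_t)\ge-1/T-2\epsilon^2/L-2\epsilon\eta\,(t-t_0)_+.$$

*Proof.* We have $M_0\le0$. In (1), the term $\alpha_tG_t$ is negative and the correction is nonpositive, so $M_t<0$ by induction. The function $h_0'$ is negative and nonincreasing, so the entry always moves right and $x_{t_0}=y$. Integrating $h_0'$ gives the bound. ∎

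The third lemma supplies noise whose effect does not depend on the position or on the direction of motion.

**Lemma A.3.** *Suppose that $\gamma>0$ and $\theta\le1/4$. Let $B,\omega>0$ with $\omega\eta\le1/2$, and let $\rho:\mathbb R\to[0,1]$ be $\omega$-Lipschitz. Give an entry the gradient noise*

$$q(x,\xi)=B\rho(x)\cos(\omega x+\xi),\qquad \xi\text{ uniform on }[0,2\pi],$$

*by adding $\int_0^xq(u,\xi)\,du$ to its loss. This noise is symmetric, bounded by $B$, and $2B\omega$-Lipschitz in $x$. With $v_t=V_t/\gamma$ and $\theta_t=\alpha_t/\gamma$,*

$$
\begin{gathered}
x_{t+1}=x_t-\eta_t\operatorname{sign}(G_t+v_t),\qquad v_t=v_{t-1}+d_t+\zeta_t,\\
d_t=\theta_t\big((1-\gamma)G_t-\gamma v_{t-1}\big),
\end{gathered}\tag{3}
$$

*where the $\zeta_t$ are martingale differences. Put $\nu=B(\theta+\omega\eta)$. For $t_0<t\le t_1$:*

1. *$|\zeta_t|\le4\nu$.*
2. *Almost surely on $\{\rho(x_{t-1})=\rho(x_t)=1\}$, the conditional law of $\zeta_t$ given the past is that of $\nu_t\cos\xi$. Here $\nu_t$ is deterministic, and the variance is at least $\nu^2/20$.*

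*Proof.* Dividing (2) by $\gamma$ gives (3), with

$$\zeta_t=\theta_tq(x_t,\xi_t)+\beta_t\big(q(x_t,\xi_t)-q(x_{t-1},\xi_t)\big).$$

Hence $|\zeta_t|\le2B\theta+4B\omega\eta\le4\nu$.

Given the past, $\zeta_t$ is a sinusoid in the uniform phase $\xi_t$. At any step with $\rho(x_t)=1$, its amplitude is at least $B\theta_t>0$, so $M_t\ne0$ almost surely. Applying this at step $t-1$ gives $|x_t-x_{t-1}|=\eta_{t-1}$ on the event in part 2. The amplitude is then $\nu_t=B|\theta_t+\beta_t(1-e^{i\omega\eta_{t-1}})|$, for either direction of the last step.

The real part of $1-e^{i\omega\eta_{t-1}}$ is nonnegative, $\beta_t\ge1/2$, and $\omega\eta\le\omega\eta_{t-1}\le1$. Therefore

$$\nu_t^2\ge B^2\big(\theta^2+\sin^2(\omega\eta_{t-1}/2)\big)\ge B^2(\theta^2+\omega^2\eta^2/5)\ge\nu^2/10.$$

The variance equals $\nu_t^2/2$. ∎

*Proof of Proposition 4.2.*

**Step 1: the instance.** Take $B=\sigma/\sqrt n$ and $\omega=L/(8B)$, so that $\nu=\sigma\theta/\sqrt n+L\eta/8$. Set

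$$g=\frac{\nu}{20\sqrt\theta},\quad K=\log^2T,\quad w=\frac{4(K+1)g}{L},\quad P=6(K+1)w,\quad J=\lceil\sqrt T\rceil.$$

Since $\eta\asymp\theta\asymp T^{-2/3}$, we have $g\asymp T^{-1/3}$ and

$$\eta=o(w),\qquad L\eta=o(g),\qquad P/\eta=o(J),\qquad \theta J=O(T^{-1/6}).\tag{4}$$

Let $z=y+w+1/\omega$. Let $\rho$ be $0$ on $(-\infty,y+w]$, be $1$ on $[z,\infty)$, and be linear in between. Define $h$ by $h(0)=0$ and the following continuous derivative.

- On $(-\infty,y]$, $h'=-\varsigma$. On $[y,y+w]$, it falls linearly to $-Kg$.
- On the *entry floor* $(y+w,z]$, $h'=-Kg$.
- On $[z,\infty)$, $h'$ has period $P$. Each *cell* $[z+kP,z+(k+1)P)$, $k\ge0$, has four parts. From left to right, these are a *floor* of length $w$ with $h'=-Kg$, a linear *rising flank* of length $w$, a *ramp* of length $P-3w$ with $h'=g$, and a linear *falling flank* of length $w$.

Then $h'$ is $L/4$-Lipschitz and takes values in $[-Kg,g]$. Across one cell, $h$ increases by at least

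$$g(P-3w)-3wKg=gP/2.$$

For a value $\epsilon=O(g)$ chosen in Step 5, let

$$H(X)=h_0(X_{11})+\sum_{i=2}^nh(X_{ii}),\qquad F=\phi\circ H.$$

Give the entries $2,\dots,n$ the noise of Lemma A.3, with a common phase. The noise has Frobenius norm at most $\sigma$ and is $L/4$-Lipschitz. Also $\|\nabla H\|_F=o(1)$, so the problem is in $\mathcal P$ by Lemma A.1.

We now study the run on $H$. The entries $2,\dots,n$ follow the same trajectory $x_t$, with $G_t=h'(x_t)$.

**Step 2: a likely event.** By Lemma A.2, $x_t$ moves right deterministically until it passes $y+w$. Let $t_*$ be the first step with $x_{t_*+1}>y+w$. Then $t_0\le t_*\le t_0+w/\eta$. Until then, (2) forms convex combinations of $V_0\in[-\varsigma,\gamma\varsigma]$ and numbers in $[-Kg,0]$. Hence $V_{t_*}\ge-Kg$ and $v_{t_*}\le g$.

For $t_*<t\le t_1$, Lemma A.3 gives $|\zeta_t|\le80g\sqrt\theta$. With probability $1-o(1)$, the following hold for all $t_*\le s<t\le t_1$:

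$$\sum_{r=s+1}^t(\zeta_r-\theta g)\le\frac{Kg}2,\tag{5}$$

$$\Big|\sum_{r=s+1}^t\zeta_r\Big|\le\frac g4\quad\text{if }t-s\le J,\tag{6}$$

$$\Big|\gamma\sum_{r=t_*+1}^t\beta_{r+1}\cdots\beta_t\,\zeta_r\Big|\le Kg.\tag{7}$$

Indeed, Azuma's inequality bounds the individual failure probabilities by $e^{-cK}$, $2e^{-c/(\theta J)}$ and $2e^{-cK^2}$, respectively. For (5), use $(k\theta g+Kg/2)^2\ge2k\theta Kg^2$ with $k=t-s$. For (7), the squared coefficients sum to at most $\gamma^2/\alpha\le1/\theta$. A union bound over at most $T^2$ pairs proves the claim. We work on this event.

By (2) and (7), $|V_t|\le2Kg$, and so $|d_t|\le6\theta Kg$. Together with (4) and (6), this gives

$$|v_t-v_s|\le g/2\qquad(t_*\le s<t\le t_1,\ t-s\le J).\tag{8}$$

**Step 3: the entry never slips back.** As long as $v_t<Kg$, the entry moves right on every floor. Steps are shorter than $w$. So the entry crosses the entry floor monotonically, and afterwards its cell index never decreases.

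*Claim.* Suppose that $v_t<Kg$ has held since step $t_*$. On any time interval after $t_*$ throughout which $2g<v_t<Kg$, we have $G_t>-g$ at no more than $P/\eta+1$ steps.

To prove the claim, let $Q$ consist of the floors and the parts of the rising flanks where $h'\le-g$. On the given time interval, the entry moves left whenever $G_t\ge-2g$. One step changes $G_t$ by at most $L\eta/2\le g$. It follows that the entry cannot leave $Q$:

- From a floor, it moves right and stays in $Q$.
- From a rising flank, a left step stays in $Q$. A right step requires $G_t<-2g$, and so also stays in $Q$.

Once $G_t>-g$, the entry moves left until it reaches $Q$ in its own cell. This takes at most $P/\eta+1$ steps, which proves the claim.

Now suppose that $t\le t_1$ is the first step after $t_*$ with $v_t\ge Kg$. Let $s\ge t_*$ be the last earlier step with $v_s\le2g$. By (8), $v_{r-1}\ge g$ for all $s<r\le t$. For these $r$, (3) gives $d_r\le2\theta g$, and it gives $d_r\le-\theta g$ whenever $G_r\le-g$. The claim and (5) then yield

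$$v_t\le2g+Kg/2+3\theta g\,(P/\eta+2)<Kg,$$

a contradiction. Thus $v_t<Kg$ for all $t_*\le t\le t_1$. In particular, the entry reaches $[z,\infty)$ by step $t_0+O(T^{2/3})$ and stays there.

**Step 4: the force often points uphill.** Let $N_t$ count the steps $r\in(t_*,t]$ with $v_{r-1}<-2g$. We show that with probability $1-o(1)$,

$$N_t\ge c\,(t-t_0)-o(T)\qquad\text{uniformly in }t\in\mathcal I.\tag{9}$$

Fix a nondecreasing $C^3$ function $\psi$ that vanishes on $(-\infty,-3]$ and has $\psi'(u)=1+e^{3-u}$ on $[-2,\infty)$. Its first three derivatives are bounded by a universal constant. Write $u_r=v_r/g$, and let $\mathbb E_r$ denote expectation given the samples before step $r$. Taylor's formula gives

$$\psi(u_r)-\psi(u_{r-1})=\Lambda_r+\chi_r+O(K\theta^{3/2}),$$

where

$$
\begin{aligned}
\Lambda_r&=\psi'(u_{r-1})\frac{d_r}g+\psi''(u_{r-1})\frac{\mathbb E_r\zeta_r^2}{2g^2},\\
\chi_r&=\psi'(u_{r-1})\frac{\zeta_r}g+\psi''(u_{r-1})\frac{\zeta_r^2-\mathbb E_r\zeta_r^2}{2g^2}.
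\end{aligned}
$$

The $\chi_r$ are martingale differences of size $O(\sqrt\theta)$. By Doob's inequality, with probability $1-o(1)$ all their partial sums are at most $\sqrt{\theta T}\log T=o(\theta T)$ in absolute value.

Since $G_r\le g$, we have $d_r\le2\theta g\max\{1,-u_{r-1}\}$. Hence $\Lambda_r\le C\theta$ at every step. In two situations the bound is better.

- Suppose that $x_{r-1},x_r\ge z$ and $-2\le u_{r-1}<3$. Lemma A.3 gives $\mathbb E_r\zeta_r^2\ge20\theta g^2$, so
$$\Lambda_r\le4\theta(1+e^{3-u_{r-1}})-10\theta e^{3-u_{r-1}}\le-\theta.$$
- Suppose that $u_{r-1}\ge3$ and $G_r\le-g$. Then $d_r\le-\theta g$, $\psi'\ge1$ and $\psi''<0$, so $\Lambda_r\le-\theta$.

Apart from the steps counted by $N_t$, only $o(T)$ steps fall outside these situations. There are $O(T^{2/3})$ steps before the entry reaches $z$. To count the steps with $u_{r-1}\ge3$ and $G_r>-g$, cut $(t_*,t_1]$ into blocks of $J$ steps. In a block containing such a step, (8) gives $v>2g$ throughout. By the claim, the block contains at most $P/\eta+1=o(J)$ of them.

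Summing the Taylor expansion therefore gives

$$0\le\psi(u_t)\le\psi(1)-\theta(t-t_*)+C\theta N_t+o(\theta T).$$

Since $\theta T\to\infty$ and $t_*-t_0=o(T)$, this proves (9).

**Step 5: the ascent offsets the descent.** Consider a complete block that starts after the entry has reached $z$ and contains a step counted by $N_t$. By (8), $v<-g$ throughout the block, so the entry moves right at every step. Its cell index increases by at least $J\eta/P-1\ge J\eta/(2P)$.

At least $(N_t-o(T))/J$ such blocks end before step $t$, and the cell index never decreases. Each cell adds at least $gP/2$ to $h$. The variation of $h$ within a cell is at most $KgP=o(1)$. Its total decrease on $[0,z]$ is at most $\varsigma y+Kg(w+1/\omega)=o(1)$. Using (9) and $g\eta T=O(1)$, we obtain a universal $c_1>0$ such that

$$h(x_t)\ge c_1g\eta\,(t-t_0)_+-o(1)\qquad(t\le t_1).$$

Choose $\epsilon=c_1(n-1)g/2$. Adding the bound of Lemma A.2 gives $H(X_t)\ge-o(1)\ge-\Delta/2$ for all $t\le t_1$. By Lemma A.1, the run on $F$ is the same. The first diagonal entry of its gradient equals $-\epsilon$ throughout $\mathcal I$. Finally,

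$$\epsilon\ge\frac{c\,n\nu}{\sqrt\theta}\ge c\Big(\sigma\sqrt{n\theta}+\frac{nL\eta}{\sqrt\theta}\Big).\qquad∎$$

## B Proof of Theorem 4.1

Write $\mathcal E$ for the left side of Theorem 4.1, and put

$$\eta_*=\frac{\Delta}{8RT}\asymp T^{-2/3}.$$

Two cases of the proof use a one-dimensional quadratic and the following lemma.

**Lemma B.1.** *Let $\eta\ge\eta_*$, let $\tau\asymp T^{2/3}$ be an integer, and let $\kappa,p_0\in(0,1]$ be universal constants. Put $F(X)=\frac\mu2X_{11}^2$ with $\mu=4R/(\kappa\eta\tau)$, so that $\mu=o(1)$. Let the noise act only on the entry $X_{11}$. Cut $\mathcal I\setminus\{t_0\}$ into blocks of $\tau$ steps. Suppose that in each complete block, with probability at least $p_0$, one of the following holds:*

1. *$|G_t|\ge R$ at some step;*
2. *$M_t$ has the same nonzero sign at $\kappa\tau$ or more consecutive steps.*

*Then $\mathcal E\ge cR$.*

*Proof.* In the second case, $G_t$ changes by at least $\mu\eta\kappa\tau/2=2R$ within the block, so the first case also holds. One step changes $G_t$ by at most $2\mu\eta=8R/(\kappa\tau)$. Hence $|G_t|\ge R/2$ at $\kappa\tau/16$ or more steps of the block. There are at least $T/(8\tau)$ complete blocks, so $\mathcal E\ge p_0\kappa R/256$. ∎

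*Proof of Theorem 4.1.* We distinguish four cases.

**Case 1: $\eta\le\eta_*$.** Take $H(X)=h_0(X_{11})$ with $\epsilon=R$, no noise, and $F=\phi\circ H$. By Lemma A.2,

$$H(X_t)\ge-o(1)-2R\eta T\ge-\Delta/2\qquad(t\le t_1).$$

By Lemma A.1, the gradient has norm $R$ throughout $\mathcal I$. Thus $\mathcal E\ge R/4$.

**Case 2: $\eta>\eta_*$ and $\theta\ge200R^2/\sigma^2$.** This includes $\gamma=0$. Use the quadratic of Lemma B.1 with $\tau=\lfloor\sigma^2/(18R^2)\rfloor$ and $\kappa=1/3$. Add the term $\xi X_{11}$ to the loss, where $p=1/(2\tau)$ and

$$\xi=\begin{cases}-3R&\text{with probability }1-p,\\ 3R(1-p)/p&\text{with probability }p.\end{cases}$$

The noise has mean zero and variance at most $18R^2\tau\le\sigma^2$, so the problem is in $\mathcal P$.

With probability at least $1/2$, all samples in a given block equal $-3R$. Suppose this happens and $|G_t|<R$ throughout the block. By (2),

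$$V_t=\beta_tV_{t-1}+\alpha_t\big((1-\gamma)G_t-3R\big),$$

and the last bracket is at most $-2R$. So $V$ decreases by at least $\alpha R$ per step while it is at least $-\gamma R$. Once it is below $-\gamma R$, it stays there.

The block therefore splits into three consecutive, possibly empty, phases: $V_t>\gamma R$, then $|V_t|\le\gamma R$, then $V_t<-\gamma R$. The middle phase has at most $2/\theta+1\le\tau/3$ steps. One of the other two has at least $\tau/3$ steps, and on it $M_t=\gamma G_t+V_t$ has a constant nonzero sign. Lemma B.1 applies.

**Case 3: $\eta>\eta_*$, $\theta<200R^2/\sigma^2$ and $L\eta\ge10^3R\sqrt\theta$.** Let

$$\eta'=\max\{\eta_*,\,10^3R\sqrt\theta/L\}.$$

Then $\eta'\le\eta$ and $\eta'\asymp T^{-2/3}$. Give the quadratic the noise of Lemma A.3 with $\rho\equiv1$, $B=\sigma$ and $\omega=L\eta'/(8\sigma\eta)$. This noise is $L/4$-Lipschitz, so the problem is in $\mathcal P$. Moreover,

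$$\nu=\sigma\theta+L\eta'/8\asymp T^{-2/3},\qquad \nu\ge125R\sqrt\theta.$$

Take $\tau=\tau_1+\tau_2$, where $\tau_1=\lceil1440R^2/\nu^2\rceil$ and $\tau_2=\lfloor R^2/(16\nu^2)\rfloor$. Then $\theta\tau\le1/4$, and $\tau_2\ge\kappa\tau$ with $\kappa=10^{-5}$.

Consider the block $(s,s+\tau]$. Put $\Pi_t=\beta_{s+1}\cdots\beta_t$, which is at least $1-2\theta\tau\ge1/2$. By (3),

$$v_t=\Pi_t(v_s+S_t+D_t),\qquad S_t=\sum_{r=s+1}^t\frac{\zeta_r}{\Pi_r},\qquad D_t=\sum_{r=s+1}^t\frac{\theta_r(1-\gamma)G_r}{\Pi_r}.$$

By Lemma A.3, the increments of $S$ are independent symmetric variables, independent of $v_s$. The sum $S=S_{s+\tau_1}$ satisfies $\mathbb ES^2\ge72R^2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality and symmetry give

$$\Pr(|v_s+S|\ge6R)\ge1/24.$$

The last $\tau_2$ increments have total variance at most $64\nu^2\tau_2\le4R^2$. By Kolmogorov's inequality, their partial sums stay below $3R$ in absolute value with probability at least $5/9$. So with probability at least $1/48$, the quantity $v_s+S_t$ has a constant sign and absolute value above $3R$ on the last $\tau_2$ steps.

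If also $|G_t|<R$ throughout the block, then $|D_t|\le4\theta\tau R\le R$. On the last $\tau_2$ steps, $v_t$ then has a constant sign and $|v_t|>R$. Hence $M_t=\gamma(G_t+v_t)$ has a constant nonzero sign there, and Lemma B.1 applies.

**Case 4: $\eta>\eta_*$, $\theta<200R^2/\sigma^2$ and $L\eta<10^3R\sqrt\theta$.** These inequalities force $\eta\asymp\theta\asymp T^{-2/3}$. So Proposition 4.2 applies with a value of $b$ that depends only on $n,L,\Delta,\sigma$. By the AM–GM inequality,

$$\sigma\sqrt{n\theta}+\frac{nL\eta}{\sqrt\theta}\ge2\sqrt{n^{3/2}L\sigma\eta_*}=\frac R{\sqrt2}.$$

Since $|\mathcal I|\ge T/4$, we get $\mathcal E\ge cR$. ∎

## C Proof of Theorem 4.4

Let $\eta$ and $\alpha=1-\beta$ be the constant parameters of the theorem. Split (2) as $V_t=W_t+N_t$, where

$$W_0=M_0-\gamma G_1,\qquad W_t=\beta W_{t-1}+\alpha(1-\gamma)G_t,$$

and $N_t$ collects the noise terms, with $N_0=0$. Put $\bar M_t=\gamma G_t+W_t=M_t-N_t$.

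Each step has Frobenius norm at most $\eta\sqrt n$. So the noise terms in (2) are martingale differences with $L^2$ norm at most $\alpha\sigma+\gamma L\eta\sqrt n=2\alpha\sigma$. Hence

$$\mathbb E\|N_t\|_*\le\sqrt n\,\frac{2\alpha\sigma}{\sqrt{1-\beta^2}}\le2\sigma\sqrt{n\alpha}=2\gamma^{2/3}R.\tag{10}$$

Eliminating $G_t$ from the recursion for $W_t$ gives

$$(\alpha+\gamma\beta)W_t=\gamma\beta W_{t-1}+\alpha(1-\gamma)\bar M_t.$$

Taking norms and summing over $t=1,\dots,T$, we obtain

$$\sum_t\|W_t\|_*\le(1-\gamma)\sum_t\|\bar M_t\|_*+\frac\gamma\alpha\|W_0\|_*.\tag{11}$$

Let $O_t=\operatorname{polar}(M_t)$. Since $\langle M_t,O_t\rangle=\|M_t\|_*$ and $\|O_t\|_{\rm op}\le1$,

$$\gamma\langle G_t,O_t\rangle=\langle M_t-W_t-N_t,O_t\rangle\ge\|\bar M_t\|_*-\|W_t\|_*-2\|N_t\|_*.$$

Smoothness gives $\sum_t\langle G_t,O_t\rangle\le\Delta/\eta+TnL\eta/2$. Combining these two facts with (10) and (11) yields

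$$\frac1T\sum_t\mathbb E\|\bar M_t\|_*\le\frac\Delta{\eta T}+\frac{nL\eta}2+4\gamma^{-1/3}R+\frac{\|W_0\|_*}{\alpha T}\le\frac{11}2\gamma^{-1/3}R+\frac{\|W_0\|_*}{\alpha T}.$$

Here we used $\Delta/(\eta T)=\gamma^{-1/3}R$ and $nL\eta=\gamma^{1/3}\lambda R\le R$.

Next, $\gamma G_t=\bar M_t-W_t$. A second use of (11) gives

$$\frac1T\sum_t\mathbb E\|G_t\|_*\le\frac2{\gamma T}\sum_t\mathbb E\|\bar M_t\|_*+\frac{\|W_0\|_*}{\alpha T}\le11\gamma^{-4/3}R+\frac{3\|W_0\|_*}{\gamma\alpha T}.$$

For either initialization, $\|W_0\|_*\le\|G_1\|_*\le\sqrt{2nL\Delta}$. The last term is therefore at most $3\sqrt2\,\gamma^{-7/3}R\sigma/\sqrt{L\Delta}$. For $\gamma=1$ with the warm start, $W_0=0$. ∎
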